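# Boolean Combinations of k-Acceptable Languages: Exact Edge Bounds and a Strict Hierarchy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language over a totally ordered alphabet is k-acceptable if a deterministic automaton with at most k interval-labelled edges per state recognizes it. Extra states cannot make up for a value of k that is too small. We ask whether extra automata can, when finitely many run in parallel and an arbitrary Boolean function combines their answers.

For a prime p ≥ 5, consider the strings over {1,…,m} whose continued fraction has a denominator divisible by p. One automaton needs m edges per state for this language. We prove that a Boolean combination needs exactly m − ⌊(m−1)/p⌋. Consequently, the Boolean closures of the k-acceptable languages form a hierarchy that is strict at every level. Moreover, on long random strings, no fixed combination at level k predicts a certain (k+1)-acceptable language asymptotically better than chance. For almost all permutation automata over a fixed alphabet, no edge can be saved. We also characterize the finite monoids for which polynomially many automata make k independent of the alphabet.

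## 1. INTRODUCTION

Grammatical inference seeks to recover an automaton from labelled strings. Gold [1] showed that polynomially many well-chosen examples suffice for deterministic automata, but their number grows with the alphabet. For ordered alphabets, de la Higuera [2] proposed k-edge deterministic finite automata (k-DFAs), whose edges carry intervals of letters. Jitpattanakul and Surarerks [3] gave characteristic sets of size O(n³k) for n-state k-DFAs, so that k replaces the alphabet size. They singled out the choice of k as a remaining difficulty. Later work on interval automata covers query learning [4] and passive learning [5, 6].

Suppose that k has been chosen too small. We can still learn many k-DFAs and combine them, and this sometimes helps greatly. The strings over {1,…,m} with an odd sum need m edges at the initial state of any one automaton. Yet they form the symmetric difference of the 2-acceptable languages "the number of letters ≥ a is odd". How many edges can a combination save in general? To our knowledge, the literature has not addressed this question for arbitrary Boolean combinations.

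We prove the following.

1. For continued fractions modulo a prime p ≥ 5, the best saving is exactly ⌊(m−1)/p⌋ edges. Two automata attain it if their final states may be compared (Theorem 1).
2. For every k, some (k+1)-DFA with at most 2k+4 states is asymptotically uncorrelated with every fixed Boolean combination of k-acceptable languages (Theorem 2).
3. For a random permutation automaton over a fixed alphabet, the saving is zero with probability tending to 1 (Theorem 3).
4. A finite monoid can be evaluated over all alphabets by polynomially many automata with bounded k if and only if it lies in the class DO and its subgroups are nilpotent (Theorem 4).

The first three lower bounds allow any finite number of automata and states. They use a theorem of Burness and Guralnick [11], and therefore the classification of finite simple groups.

Two lines of earlier work are close to ours. Kupferman and Mosheiff [7] decompose an automaton into an intersection of automata with fewer *states*. The corresponding decision problem was recently shown to be EXPSPACE-complete [8]. There the candidate factors are finite in number, whereas ours may be arbitrarily large.

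The second line is multiparty communication complexity. Raymond, Tesson and Thérien [9] showed that nilpotency decides whether a fixed number of players can evaluate a group product with bounded communication. The class in Theorem 4 occurs in the extension of that result to monoids [10], and our upper bound follows the same idea. Their lower bounds, however, fix in advance what each player cannot see. A k-DFA chooses what to ignore from its current state, and Section 3 exploits this freedom.

Section 2 collects definitions and known results. Section 3 gives the two-automaton construction, and Section 4 proves Theorems 1–3. Section 5 proves Theorem 4. Sections 6 and 7 discuss the results and what remains open.

## 2. PRELIMINARIES

### 2.1 Basic Definitions and Notations

Let Σₘ = {1 < ⋯ < m} with m ≥ 2, and let λ be the null string. All actions are on the right, so qw is the state reached from q on w.

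A **k-DFA** is a deterministic finite automaton in which each state has at most k outgoing edges, each labelled by an interval of Σₘ. Its language is **k-acceptable**. Transitions may be undefined. We send undefined transitions to an added sink, and these edges do not count towards k. At any state q, at most 2k letters a satisfy qa ≠ q(a+1). If no transition at q is undefined, at most k−1 do.

A **permutation automaton** is one in which every letter permutes the states. A finite group G is **almost simple** with **socle** T if T is nonabelian simple and T ≤ G ≤ Aut(T). In that case every nontrivial normal subgroup of G contains T, and T has trivial centralizer in G. We write fpr(d) for the fraction of points fixed by a permutation d, and [x,y] = x⁻¹y⁻¹xy.

For a finite monoid, ω denotes a positive exponent that makes every element idempotent. The classes DS and DO are defined by the identities

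- DS: ((xy)^ω (yx)^ω (xy)^ω)^ω = (xy)^ω,
- DO: (xy)^ω (yx)^ω (xy)^ω = (xy)^ω.

### 2.2 Ensembles

**Definition 1.** A **k-ensemble** of **size** t is a list of t k-DFAs. It **computes** a function on Σₘ* if the value on w depends only on the tuple of states reached on w. It **accepts** L if it computes the indicator function of L. We write κ(L) for the least k such that some k-ensemble accepts L.

A language is accepted by a k-ensemble exactly when it is a Boolean combination of k-acceptable languages. Indeed, copies of an automaton with different accepting sets reveal the state it has reached.

Strings act on the disjoint union of the state sets of an ensemble, sinks included. Two strings **act alike** if they induce the same map on this union. The next observation is standard.

**Lemma 1.** Let Δ* act on a finite set Q, and let W be a nonempty subsemigroup of Δ*. There is an e ∈ W, acting idempotently, such that we permutes Ω = Qe whenever some power of ewe lies in W. Every positive power of e has the same properties.

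*Proof:* Choose a string in W whose image in Q is smallest, and let e be any power of it that acts idempotently. Then e fixes Ω pointwise and Ωwe ⊆ Ω. If (ewe)^r ∈ W, then Ω(we)^r = Q(ewe)^r has at least |Ω| elements. So we is injective on Ω. ∎

### 2.3 Known Results

**Fact A** [11, Theorem 1 and Corollary 3]. Let P be a finite primitive permutation group with an element x of prime order p such that fpr(x) > 1/p.

1. P is almost simple, or of product type over an almost simple group. That is, for some ν ≥ 1 we have P ≤ Λ ≀ S_ν in product action on Γ^ν. Here Λ ≤ Sym(Γ) is almost simple with socle T₀, and T₀^ν is the unique minimal normal subgroup of P.
2. If P is isomorphic to Aₙ or Sₙ with n ≥ 9, then its action is the one on j-element subsets of {1,…,n}, for some 1 ≤ j < n/2.

**Fact B** (Schreier's conjecture, a consequence of the classification; see [12]). The outer automorphism group of a finite simple group is solvable.

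**Fact C** [13]. Two uniformly random elements of Sₙ generate Aₙ or Sₙ with probability tending to 1.

**Fact D** (Zorn; see [14]). A finite group is nilpotent if, for all x and y, the sequence x₀ = x, x_{j+1} = [x_j, y] reaches the identity.

**Fact E** [15]. If f is an idempotent of a monoid M in DS, then {s : f ∈ MsM} is a submonoid. The minimal ideal of a monoid in DO is the direct product of a rectangular band and a group.

**Fact F** [16]. Let χ be a morphism from a finitely generated free monoid to a finite nilpotent group. For some r, the value χ(w) is determined by the numbers, modulo r!, of occurrences of the strings of length at most r as subsequences of w.

## 3. SAVING EDGES WITH TWO AUTOMATA

Fix a prime p ≥ 5. The denominator of 1/(a₁ + 1/(a₂ + ⋯)) is obtained by starting at (0,1), applying

(x,y) ↦ (y, x + ay)  (1)

for each letter a, and reading the second coordinate.

Let 𝒞(p,m) be the automaton over Σₘ that applies (1) to the p+1 points of the projective line over 𝔽ₚ, starting at [0:1]. For a set F of states, let L_F be its language with accepting set F. For F = {[1:0]}, this is the set of strings whose denominator is divisible by p.

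Let φ(a) be the permutation induced by the letter a. Then φ(a+1)φ(a)⁻¹ is the map g : [x:y] ↦ [x+y:y]. It has order p and does not depend on a. Also g⁻¹φ(1) exchanges the two coordinates. The transition group therefore contains both elementary transvections, so it lies between PSL₂(p) and PGL₂(p). In particular, it is almost simple and 2-transitive.

**Lemma 2.** Let F be a nonempty proper set of states of 𝒞(p,m). The least k for which L_F is k-acceptable is m. On the other hand, L_F is accepted by a k-ensemble of size two with k = m − ⌊(m−1)/p⌋.

*Proof:* The letters a and a+1 lead from [0:1] to different points. By 2-transitivity, some suffix sends one of these points into F and the other outside F. Every letter also begins an accepted string. So the initial state of any automaton for L_F needs m edges, and m edges always suffice.

Now consider the automaton on 𝔽ₚ² with transitions

(x,y) ↦ (y, x + ay − a(a−1)/2).  (2)

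The letters a and a+1 have the same effect at (x,y) exactly when a ≡ y (mod p). At least ⌊(m−1)/p⌋ of the letters 1,…,m−1 satisfy this congruence, and each saves one edge.

Run two copies of (2), starting at (0,1) and (0,0). The difference of their states starts at (0,1) and evolves by (1). It therefore determines membership in L_F. ∎

**Example.** Let p = 5 and m = 6. At (0,1), the intervals [1,2], [3,3], [4,4], [5,5], [6,6] lead to (1,1), (1,0), (1,3), (1,0), (1,1), respectively. At (0,0), the merged interval is [5,6] instead. On the string 22, the two runs end at (1,2) and (4,2). Their second coordinates agree, so the denominator is divisible by 5. Indeed, 1/(2 + 1/2) = 2/5.

## 4. LOWER BOUNDS FOR BOOLEAN COMBINATIONS

In this section, 𝒜 is a permutation automaton over Σₘ with n states. Its transition group G is primitive and almost simple with socle T. Thus T is transitive on the states. Let φ : Σₘ* → G be the transition morphism, and put

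g_a = φ(a+1)φ(a)⁻¹ for 1 ≤ a < m.

As before, L_F is the language of 𝒜 with accepting set F.

**Definition 2.** The automaton 𝒜 is **hidden at level k** if, for every k-ensemble, there are nonempty strings u_x (x ∈ T) of equal length that act alike and satisfy φ(u_x) = x.

**Lemma 3.** Suppose that 𝒜 is hidden at level k and that a k-ensemble accepts L′. For w uniformly random of length ℓ,

Pr[w ∈ L′ ∩ L_F] − (|F|/n)·Pr[w ∈ L′] → 0 as ℓ → ∞.

In particular, κ(L_F) > k whenever 0 < |F| < n.

*Proof:* Cut w into blocks of length |u_x|, leaving a shorter remainder. With probability tending to 1, some block is one of the u_x. Group such strings into classes by letting the first such block range over all the u_x.

Each class has |T| members. They act alike, so they are all inside L′ or all outside it. Their images under φ are αxβ, with α and β fixed and x ranging over T. As T is transitive, exactly the fraction |F|/n of the class lies in L_F. This proves the limit.

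Taking L′ = Σₘ* gives Pr[w ∈ L_F] → |F|/n. If we could also take L′ = L_F, we would obtain |F|/n = (|F|/n)². ∎

The next lemma turns an ensemble, which may be partial and irreversible, into a permutation group.

**Lemma 4.** Suppose that 𝒜 is not hidden at level k. Then there are a finite permutation group H on a set Ω, a surjective homomorphism θ : H → G, and elements d₁,…,d_{m−1} of H such that

- θ(d_a) = g_a for every a, and
- every point of Ω is fixed by d_a for at least m−k indices a.

*Proof:* Take a k-ensemble for which the strings of Definition 2 do not exist. Apply Lemma 1 with W = Σₘ⁺, choosing the power e so that φ(e) = 1. For each letter a, the string ae induces a permutation h_a of Ω. Let H be the group generated by the h_a, and put d_a = h_{a+1}h_a⁻¹.

The sinks belong to Ω and are fixed by every h_a. Hence no other point of Ω is sent to a sink by any letter. So each s ∈ Ω satisfies sa = s(a+1) for at least m−k indices a, and d_a fixes s for each of them.

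Let R ≤ H × G be generated by the pairs (h_a, φ(a)). It projects onto both factors, so N = {x : (1,x) ∈ R} is normal in G. If N = 1, then R is the graph of the required θ.

Suppose instead that N ⊇ T. Let U be the semigroup of strings that act like e. As R is finite, each pair (1,x) with x ∈ T is a product of generators. This gives a string e a₁ e ⋯ a_r e in U with image x.

Let j be a common multiple of |e| and |G|. For u, v ∈ U, the string u^{j−1}v^{j−1}uv lies in U, has image [φ(u), φ(v)], and has length divisible by |e|. Every element of T is a product of commutators of elements of T. It is therefore the image of a string in U whose length is divisible by |e|. Appending copies of e makes all these lengths equal, contrary to the choice of ensemble. ∎

**Lemma 5.** Suppose that 𝒜 is not hidden at level k. Then there are a finite primitive group P on a set B, a homomorphism θ′ : P → G whose image contains T, a set J ⊆ {1,…,m−1}, and elements d′_a ∈ P (a ∈ J) such that

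- θ′(d′_a) = g_a for every a ∈ J, and
- every point of B is fixed by d′_a for at least m−k indices a ∈ J.

*Proof:* We first observe:

(∗) Let θ map a group onto an almost simple group. If finitely many normal subgroups have trivial intersection, then θ is trivial on one of them.

Indeed, if θ(N) and θ(N′) both contain the socle, then so does θ(N ∩ N′) ⊇ [θ(N), θ(N′)].

Among all data (H, Ω, θ, d_a) that satisfy the conclusion of Lemma 4, choose data with |Ω| smallest. Apply (∗) to the kernels of the actions on the orbits. It shows that θ factors through the action on one orbit. By minimality, H is transitive.

Let B be a minimal block of imprimitivity with |B| > 1, allowing B = Ω. Let K be the kernel of the action on the translates of B. An element that fixes a point also fixes its block. So if θ(K) = 1, the action on blocks would give smaller data. Hence θ(K) ⊇ T.

Let S and Z be the setwise and pointwise stabilizers of B. The H-conjugates of Z ∩ K are normal in K and have trivial intersection. By (∗), θ is trivial on one of them, and hence on Z ∩ K itself.

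Both Z and K are normal in S, so [Z,K] ≤ Z ∩ K. Thus θ(Z) centralizes T, and θ(Z) = 1. Therefore θ induces a homomorphism θ′ on P = S/Z, with image containing T. The group P is primitive on B because B is minimal.

Finally, let J = {a : d_a ∈ S}, and let d′_a be the restriction of d_a to B. Every d_a that fixes a point of B lies in S, so the fixed-point condition is preserved. ∎

**Lemma 6.** Let P be a finite primitive group, and let θ′ be a non-injective homomorphism from P onto an almost simple group. If a prime p divides the order of θ′(d), then fpr(d) ≤ 1/p.

*Proof:* Suppose that fpr(d) > 1/p. Taking powers does not destroy fixed points. We may therefore assume that d has p-power order and θ′(d) ≠ 1.

Fact A(1), applied to a power of d of order p, gives P ≤ Λ ≀ S_ν acting on Γ^ν. The kernel of θ′ contains the unique minimal normal subgroup T₀^ν. By Fact B, θ′(P ∩ Λ^ν) is solvable. It is also normal in an almost simple group, so it is trivial.

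Thus d ∉ Λ^ν. The permutation that d induces on the ν coordinates is nontrivial and has p-power order, so it has a cycle of length at least p. In a fixed point of d, one coordinate on this cycle determines the others on it. Hence fpr(d) ≤ |Γ|^{1−p} ≤ 2^{1−p} ≤ 1/p, a contradiction. ∎

**Theorem 1.** Let p ≥ 5 be prime and m ≥ 2. For every nonempty proper set F of states of 𝒞(p,m),

**κ(L_F) = m − ⌊(m−1)/p⌋.**

An ensemble of size two attains this value, and 𝒞(p,m) is hidden at every smaller level.

*Proof:* Lemma 2 gives the upper bound. Let k < m − ⌊(m−1)/p⌋, so that m−k > (m−1)/p. Suppose that 𝒞(p,m) is not hidden at level k, and apply Lemma 5. All the d′_a have the same image g, of order p.

If θ′ is injective, the d′_a are all the same nonidentity permutation. Some point is then fixed by none of them.

If θ′ is not injective, Lemma 6 gives fpr(d′_a) ≤ 1/p for each a. By averaging, some point is fixed by at most (m−1)/p of them.

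Both cases contradict Lemma 5. So 𝒞(p,m) is hidden at level k, and Lemma 3 gives the lower bound. ∎

**Theorem 2.** For every k ≥ 1, there is a language L over Σ_{k+1}, recognized by a (k+1)-DFA with at most 2k+4 states, with the following property. Every fixed Boolean combination of k-acceptable languages agrees with L on a fraction of the strings of length ℓ that tends to 1/2 as ℓ → ∞. In particular, the Boolean closures of the k-acceptable languages increase strictly with k.

*Proof:* For k ≤ 2, take p = 5. Otherwise, take a prime p with k < p ≤ 2k, which exists by Bertrand's postulate. By Theorem 1, 𝒞(p,k+1) is hidden at level k. Let F contain half of its p+1 states, and let L = L_F. Given a Boolean combination L′, apply Lemma 3 to L′ and F, and then to their complements. Adding the two limits gives the claim. ∎

**Theorem 3.** Fix m ≥ 2, and let the letters of Σₘ act on n states as independent uniformly random permutations. With probability tending to 1 as n → ∞, every nonempty proper accepting set F satisfies κ(L_F) = m.

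*Proof:* By Fact C, we may assume that G is Aₙ or Sₙ. Each g_a is uniformly distributed, so the length of its cycle through state 1 is uniform on {1,…,n}. Integers with no prime factor ≥ m have density zero. We may therefore assume that each of these cycle lengths has a prime factor p_a ≥ m. In particular, every g_a moves state 1. Let n ≥ max(9, 2m).

Suppose that the automaton is not hidden at level m−1, and apply Lemma 5. Every point of B is fixed by some d′_a. So for some a,

fpr(d′_a) ≥ 1/(m−1) > 1/p_a.

By Lemma 6, θ′ is injective, and P is isomorphic to Aₙ or Sₙ. Apply Fact A(2) to a power of d′_a of order p_a. It identifies B with the j-element sets of states, for some 1 ≤ j < n/2. This identification can be chosen to respect θ′, because all automorphisms of Aₙ and Sₙ are induced by Sₙ for these n.

Choose a j-element set that contains state 1 and none of its images under g₁,…,g_{m−1}. This is possible since n−j ≥ m−1. No d′_a fixes this set, a contradiction. Lemma 3 now gives κ(L_F) > m−1. ∎

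## 5. INDEPENDENCE FROM THE SIZE OF THE ALPHABET

We now determine which computations behave like the parity example of Section 1.

**Definition 3.** A finite monoid M is **narrow** if there are a constant k and a polynomial t such that, for every m, every morphism φ : Σₘ* → M is computed by a k-ensemble of size at most t(m).

### 5.1 The upper bound

**Lemma 7.** If M is in DO and all its subgroups are nilpotent, then M is narrow.

*Proof:* We use rankers [17]. A *ranker* starts just outside one end of the input and follows a list of instructions "go to the next a" or "go to the previous a". It names a position or is undefined.

An *r-query* consists of two rankers with at most r instructions each and a string u of length at most r. Its answer records whether the rankers are defined and how their positions compare. It also records the number, modulo r!, of occurrences of u as a subsequence strictly between them.

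The answer is definable in monadic second-order logic, so a finite automaton computes it. It depends only on the subsequence formed by the at most 3r letters that the query mentions. All other letters can thus be loops, and 6r+1 edges per state suffice. For fixed r there are O(m^{3r}) queries. It remains to show that their answers determine φ(w), for some r depending only on M.

The *content* of a string is the set of φ-images of its letters. We prove the following by induction on j.

> For every r there is an R, independent of m and φ, such that the answers to all R-queries determine φ(v) whenever v is enclosed by two given rankers of length at most r and has content of size at most j.

The case j = 0 is trivial. For the step, extend the left ranker by each instruction "go to the next a". Comparisons reveal which letters occur in v and the order of their first occurrences. This determines the content C of v. It also gives a ranker for the last position of the shortest prefix with content C.

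Call this prefix a *block*. Without its last letter it has smaller content, so its image is known by induction. Continue cutting blocks of content C, at most 2N times, where N = |M|. If the process stops earlier, the remainder has smaller content and we are done.

Otherwise write v = v₁v₂v₃. Here v₁ consists of the first N blocks, and v₃ of N blocks cut in the same way from the right. These parts do not overlap, since v contains 2N disjoint factors of content C. We know φ(v₁) and φ(v₃), and all cut points have rankers of length at most r+2N.

Let M_C be the submonoid generated by C, and let I be its minimal ideal. Among the N+1 prefixes of v₁ made of whole blocks, two have equal images. So α = αβ, where α is the image of a prefix and β is the image of a factor with content C. Then α = αβ^ω. By Fact E, β^ω ∈ M_C s M_C for every s ∈ M_C, so β^ω ∈ I. Hence φ(v₁) ∈ I, and symmetrically φ(v₃) ∈ I.

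By Fact E, I is the product of a rectangular band and a group. That group is nilpotent. Let γ be the projection of I onto it, fix an idempotent f ∈ I, and put χ(s) = γ(sf) for s ∈ M_C. For α ∈ I we have

γ(αs) = γ(αsf) = γ(α)χ(s).

It follows that χ is a morphism. For α, α′ ∈ I, the element αsα′ has the left band coordinate of α, the right band coordinate of α′, and the group coordinate γ(α)χ(s)γ(α′).

Thus φ(v) is determined once χ(φ(v₂)) is known. By Fact F, this value is determined by bounded subsequence counts over the alphabet C. These are sums of subsequence counts over Σₘ, which the queries supply. There are finitely many possible sets C, so R can be chosen uniformly.

Taking j = |M| and the two ends of w completes the proof. ∎

### 5.2 The lower bounds

Fix x, y ∈ M and n ≥ 1. Let Δ = {b₁,…,b_{2n}} be the union of disjoint sets X and Y of size n. Let ψ : Δ* → M send the letters of X to x and those of Y to y. Define a morphism φ_{x,y} on Σ_{4n}* by

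φ_{x,y}(2i−1) = 1, φ_{x,y}(2i) = ψ(b_i).

In Lemmas 8–11, we assume that a k-ensemble of size t computes φ_{x,y}, and we put c = 2k.

**Lemma 8.** There is an action of Δ* on a finite set Q, with points q₁,…,q_t, such that (q₁w,…,q_tw) determines ψ(w) and each point is moved by at most c letters.

*Proof:* Apply Lemma 1 to the ensemble, with W the set of strings of odd letters. Call the resulting string e₀ and its image Q. Each string (2i−1)e₀ permutes Q. Let r be a common multiple of the orders of these permutations, and let b_i act on Q as the string

(2i) e₀ ((2i−1)e₀)^{r−1}.

This string has image ψ(b_i) under φ_{x,y}. It fixes every s ∈ Q with s(2i) = s(2i−1), so at most 2k letters of Δ move s. Take q₁,…,q_t to be the states reached on e₀ from the initial states. ∎

Let f be an idempotent in ψ(Δ⁺). Apply Lemma 1 to this new action with W = ψ⁻¹(f), obtaining e and Ω = Qe. Call w **safe** if some positive power of fψ(w)f equals f. Then

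w is safe if and only if we permutes Ω.  (3)

One direction is Lemma 1. For the other, if we permutes Ω, then some power of ewe acts like e and therefore has image f.

For safe w, write ⟨w⟩ for the permutation that we induces on Ω. Suppose that ⟨w₁⟩⋯⟨w_r⟩ fixes the t points q_ie. Then e w₁ e ⋯ w_r e and e lead to the same tuple of states, so both have image f.

Consequently, ⟨w⟩ ↦ fψ(w)f extends to a homomorphism θ from the finite group generated by these permutations to the maximal subgroup of M with identity f. Moreover,

θ(h) = f whenever h fixes q₁e,…,q_te.  (4)

**Lemma 9.** If n > 2c, then x and y satisfy the identity defining DS.

*Proof:* Take f = (xy)^ω. We show that deleting a letter from a safe string leaves it safe.

Let ubv be safe, and let s ≠ s′ be points of Ω. Since n > 2c, some letter b′ with ψ(b′) = ψ(b) fixes both su and s′u. The string ub′v is safe, so

suve = sub′ve ≠ s′ub′ve = s′uve.

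By (3), uv is safe.

Now let a ∈ X and b ∈ Y. The string (ab)^{2ω} is safe and contains (ba)^ω as a subsequence. So (ba)^ω is safe, which gives the required identity. ∎

The next proof is a randomized form of Bochert's argument on the supports of commutators (see [12]).

**Lemma 10.** Suppose that n > 3c and that x and y lie in a subgroup of M. Then the sequence x₀ = x, x_{j+1} = [x_j, y] reaches the identity of that subgroup.

*Proof:* Let f be that identity. All letters are safe. Let h₀ = ⟨a⟩ with a uniform in X. Let h_{j+1} = [h_j, ⟨b⟩], with b drawn afresh and uniformly from Y at each step. Always θ(h_j) = x_j.

A commutator [h,h′] fixes s unless one of three events occurs:

- both h and h′ move s;
- h moves s, and h′ moves sh⁻¹;
- h′ moves s, and h moves sh′⁻¹.

Let ε_j = max_s Pr[h_j moves s]. The permutation ⟨b⟩ moves any given point with probability at most c/n. By independence, each of the three events has probability at most ε_j·c/n. Hence ε_{j+1} ≤ (3c/n)ε_j.

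For large j we have |Ω|ε_j < 1. Some outcome then has h_j = 1, and so x_j = f. ∎

**Lemma 11.** Suppose that x and y are idempotent, and that z = xyx satisfies z ≠ x and z^ω = x. Then t ≥ (n/(j·2^j·c))^j for every j ≥ 1.

*Proof:* Take f = x. Every w ∈ Y* is safe. We have θ(⟨w⟩) = z for w ≠ λ, and θ(⟨λ⟩) = f. For a tuple β ∈ (Y ∪ {λ})^j, define

Π₀(w) = ⟨w⟩, Π_i(w) = Π_{i−1}(β_i w) Π_{i−1}(w)⁻¹, Π(β) = Π_j(λ).

If some β_i is λ, then Π(β) = 1. If β ∈ Y^j, induction on i ≥ 1 gives θ(Π_i(w)) = f for w ≠ λ, and θ(Π_i(λ)) = z^{±1}. By (4), Π(β) then moves one of the t points q_ie.

Fix s ∈ Ω. We bound the number of β ∈ Y^j for which Π(β) moves s.

The permutation Π(β) is a product of 2^j factors ⟨β_S⟩^{±1}, one for each S ⊆ {1,…,j}. Here β_S is the string of entries indexed by S. The order and signs of the factors do not depend on β. Following s through this product gives 2^j runs on the strings β_S e, each traversed forwards or backwards.

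Suppose that β_i = λ. Call a pair (i,b), with b ∈ Y, *relevant for β* if b moves the state found at slot i in one of these runs with i ∈ S. There are at most j·2^j·c relevant pairs.

Let β have at least one empty slot, and fill all its empty slots using irrelevant pairs only. Each run merely acquires loops, so the resulting permutation still fixes s. Hence every full tuple that moves s can be reached from (λ,…,λ) in j steps, each filling one slot by a pair relevant for the current tuple. There are at most (j·2^j·c)^j such tuples.

Summing over the t points gives n^j ≤ t(j·2^j·c)^j. ∎

**Theorem 4.** A finite monoid M is narrow if and only if it is in DO and all its subgroups are nilpotent. Otherwise, at least one of the following applies.

1. If M is not in DS, or has a non-nilpotent subgroup, then for every n some morphism Σ_{4n}* → M requires k ≥ n/6, whatever the size of the ensemble.
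2. If M is in DS but not in DO, then for every n some morphism Σ_{4n}* → M requires k-ensembles of size at least (n/(j·2^{j+1}·k))^j, for all j, k ≥ 1.

*Proof:* Sufficiency is Lemma 7.

For (1), choose x and y that violate the identity defining DS. Alternatively, use Fact D to choose x and y in a subgroup whose commutator sequence never reaches the identity. Lemma 9 or Lemma 10, applied to φ_{x,y}, gives n ≤ 3c = 6k.

For (2), choose u and v that violate the identity defining DO. Apply Lemma 11 with x = (uv)^ω and y = (vu)^ω. Since j is arbitrary, no fixed k allows polynomial size. ∎

For groups and for aperiodic monoids, the identities defining DS and DO are equivalent. In these two classes, therefore, the worst-case number of edges is either bounded or linear in the alphabet size, even with no limit on the number of automata. For groups, it is bounded exactly when the group is nilpotent.

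## 6. DISCUSSION

The characteristic sets of [3] depend on k and not on the alphabet, which makes a small k attractive. Theorem 2 shows the risk of underestimating k by even one. Voting, boosting and any other rule for combining k-DFAs can then have no asymptotic advantage over guessing. This statement concerns a fixed hypothesis tested on increasingly long strings. Some such restriction is necessary, since a union of 1-acceptable languages fits any finite sample.

Theorem 1 also explains where the possible saving comes from. In automaton (2), the permutation relating two consecutive letters fixes an affine line, which contains exactly 1/p of the states. Different pairs of letters use parallel lines. Lemmas 5 and 6 show that no larger or more elaborate ensemble improves on this arrangement.

## 7. CONCLUSION AND FUTURE WORK

We have determined the exact number of edges that Boolean combinations need for continued fractions modulo a prime p ≥ 5, and for almost all permutation automata over a fixed alphabet. The hierarchy of k-acceptable languages stays strict at every level under Boolean closure. We have also characterized the monoids for which ensembles of polynomial size make k independent of the alphabet.

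Two questions remain open. For monoids in DS but not in DO whose subgroups are nilpotent, we have excluded only ensembles of polynomial size, and we do not know whether larger ones allow bounded k. We also do not know whether κ(L) is computable from an automaton for L.
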